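# ON UNBOUNDED AND UNATTAINED QUADRATIC OPTIMIZATION PROBLEMS WITH A SINGLE QUADRATIC CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taati and Salahi minimize a quadratic function under one quadratic and one linear constraint, assuming a positive definite matrix pencil. We determine what can happen at infinity without this assumption. For one arbitrary quadratic constraint and any number of linear constraints, we prove that a feasible problem attains its infimum, or is unbounded along a parabola or a ray, or approaches a finite infimum along a hyperbola. Hence, within a large radius $R$, the objective reaches $-c\sqrt R$ in the unbounded case and comes within $C/R$ of the infimum in the bounded case, with constants depending on the instance. Both exponents are sharp. We then construct problems with two quadratic constraints in $n\ge4$ variables for which the rates are $R^{1/(n-3)}$ and $R^{-2/(n-3)}$, and no minimizing sequence lies in an affine subspace of dimension less than $n-3$.

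**Key words.** quadratically constrained quadratic optimization, unboundedness, attainment, Frank–Wolfe theorem

**AMS subject classifications.** 90C20, 90C26

## 1. Introduction

We study the problem

$$
\begin{aligned}
v:=\inf\quad & q(x):=x^TAx+2a^Tx\\
& g(x):=x^TBx+2b^Tx+\beta\le 0,\\
& x\in P:=\{x\in\mathbb R^n \mid c_i^Tx\le\gamma_i,\ i=1,\dots,m\},
\end{aligned}\tag{1.1}
$$

where $A,B$ are symmetric and $c_i\ne0$, together with its equality constrained version

$$
v:=\inf\{q(x)\mid g(x)=0,\ x\in P\}.\tag{1.2}
$$

Both are assumed feasible throughout. For $m=1$, Taati and Salahi [10] solve (1.1) under the regularity condition

$$
A+\hat\lambda B\succ0\quad\text{for some }\hat\lambda\in\mathbb R.\tag{1.3}
$$

Their Proposition 5.2 detects unboundedness by means of a ray. Otherwise, their Algorithm 5.2 compares the local minimizers of the problem without the linear constraint and the solution on the hyperplane $c_1^Tx=\gamma_1$.

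The theory of these local minimizers has since been sharpened. Wang, Song and Xia [11] obtained necessary and sufficient conditions for them. Ai, Zhang and Yuan [1] proved that at most two are non-global under (1.3), and characterized the strict ones without (1.3). However, no list of local minimizers can find an infimum that lies at infinity. To remove (1.3), one must know what replaces the ray.

For linear constraints alone, the infimum is attained or the objective tends to $-\infty$ along a ray, by Frank and Wolfe [4] and Eaves [3]. Luo and Zhang [8] showed that a finite infimum is still attained under one additional *convex* quadratic constraint. For nonconvex $g$ and $m=0$, Hsia, Lin and Sheu [6] characterized boundedness and attainment under the Slater condition. Their analysis uses strong duality, which can fail once $m=1$. In general, curve selection provides an algebraic curve along which $q$ tends to $v$, but degree bounds for such curves depend on the dimension; see [7] for a related setting. We know of no earlier dimension-free description for nonconvex $g$ and $m\ge1$.

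In this paper we show that conics always suffice, for all $n$ and $m$ and with no regularity or Slater condition. We also show that nothing comparable holds for two quadratic constraints. Let $\psi(R)$ be the infimum of $q$ over the feasible points with $\|x\|\le R$. The worst-case orders as $R\to\infty$ are as follows.

| Problem | $-\psi(R)$ if $v=-\infty$ | $\psi(R)-v$ if $v$ is finite |
|---|---|---|
| (1.1) under (1.3) | at least $R$ | eventually $0$ |
| (1.1), $m=0$ | at least $R^{1/2}$, sharp | at most $R^{-2}$, sharp |
| (1.1), $m\ge1$ | at least $R^{1/2}$, sharp | at most $R^{-1}$, sharp |
| two quadratic constraints, $n\ge4$ | can be $R^{1/(n-3)}$ | can be $R^{-2/(n-3)}$ |

The proof uses two classical devices: induction on the dimension, as in the proof of the Frank–Wolfe theorem by Blum and Oettli [2], and stereographic projection of a quadric. Slow rates with *many* quadratic constraints are familiar from Khachiyan's chain $x_{j+1}\ge x_j^2$. Our examples use only two. The results are structural, and we claim no new complexity bound; for computation with a fixed number of quadratics, see [5].

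Section 2 gives definitions and treats the regular case. Section 3 proves that a minimizing conic exists. Section 4 derives the rates for (1.1) and shows that they are sharp. Section 5 contains the examples with two quadratic constraints.

**Notations:** $\|\cdot\|$ is the Euclidean norm, and $\inf\emptyset=+\infty$. Given a unit vector $d$, we write $x=y+sd$ with $s=d^Tx$ and $y\in d^\perp$, and use orthonormal coordinates on $d^\perp$. For $\delta>0$, $C_\delta$ is the polyhedral cone $\{x\mid\|y\|_\infty\le\delta s\}$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on the instance.

## 2. Preliminaries

### 2.1. Conic paths

**DEFINITION 2.1.** *A conic path is a map of one of the forms*

$$
x(\tau)=x_0+\tau u+\tau^2w\quad(\text{parabolic}),\qquad x(\tau)=x_0+\tau u+\tau^{-1}w\quad(\text{hyperbolic}),
$$

*where $x_0,u,w\in\mathbb R^n$ are arbitrary. It is minimizing if $x(\tau)$ is feasible for all large $\tau$ and $q(x(\tau))\to v$ as $\tau\to\infty$.*

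Rays and constant paths are included. In particular, an attained infimum gives a minimizing conic path.

**THEOREM 2.2** ([4, 3])**.** *A quadratic function on a nonempty polyhedron either attains its infimum or tends to $-\infty$ along a ray in the polyhedron.*

**LEMMA 2.3.** *Suppose that the infimum of (1.1) or (1.2) is not attained. Then there are feasible points $x^k$ with $q(x^k)\to v$, $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to d$, where*

$$
d^TAd\le0,\qquad d^TBd\le0,\qquad c_i^Td\le0\quad(i=1,\dots,m).
$$

*For (1.2), $d^TBd=0$. Moreover, $s_k:=d^Tx^k\to\infty$, and for each $\delta>0$ we have $x^k\in C_\delta$ for all large $k$.*

*Proof.* The feasible set is closed, so a minimizing sequence has no bounded subsequence. Pass to a subsequence whose directions converge. Divide $q(x^k)$ and $g(x^k)$ by $\|x^k\|^2$, divide the linear constraints by $\|x^k\|$, and take limits. The last sentence follows from $x^k/\|x^k\|\to d$. ∎

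### 2.2. The regular case

Under (1.3), rays suffice for every $m$ and either sign of $\hat\lambda$.

**PROPOSITION 2.4.** *If (1.3) holds, then (1.1) either attains its infimum or is unbounded along a feasible ray.*

*Proof.* Suppose that $v$ is not attained, and take $x^k,d$ from Lemma 2.3. If $d^TBd=0$, then $d^T(A+\hat\lambda B)d\le0$, contrary to (1.3). So $d^TBd<0$. For small $\delta$ and large $s_0$, we then have $g<0$ on the polyhedron $P\cap C_\delta\cap\{s\ge s_0\}$. This polyhedron is feasible and contains $x^k$ for large $k$. Apply Theorem 2.2 to it. ∎

## 3. Existence of a minimizing conic path

We begin with (1.2), whose feasible set we denote by $\Omega$. The next five lemmas show that the following hypotheses are inconsistent.

- **(H1)** $n\ge2$, and $x^k,d$ are as in Lemma 2.3, with $d^TAd=0$.
- **(H2)** $\inf_{\Omega\cap\Pi}q>v$ for every affine hyperplane $\Pi$.
- **(H3)** There is no minimizing conic path.

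All three are assumed in Lemmas 3.1–3.4.

**LEMMA 3.1.** *Given finitely many hyperplanes, there is $\nu>v$ such that the set $E:=\{x\in\Omega\mid q(x)<\nu\}$ meets none of them and none of the hyperplanes $c_i^Tx=\gamma_i$. Every connected subset of $\{x\mid g(x)=0,\ q(x)<\nu\}$ that meets $E$ is contained in $E$.*

*Proof.* The first assertion follows from (H2). If such a connected set left $P$, it would contain a boundary point of $P$. That point would belong to $E$ and to a hyperplane $c_i^Tx=\gamma_i$. ∎

**LEMMA 3.2.** *The vectors $Ad$ and $Bd$ are linearly dependent.*

*Proof.* Suppose that they are independent. Both lie in $d^\perp$. Let $\pi$ be the orthogonal projection onto $d^\perp$. Then

$$
\tfrac1s\pi(Ax+a)=Ad+\tfrac1s\pi(Ay+a),\qquad \tfrac1s\pi(Bx+b)=Bd+\tfrac1s\pi(By+b).
$$

So there are $\delta,s_0>0$ such that $\pi\nabla q(x)$ and $\pi\nabla g(x)$ are independent whenever $x\in C_\delta$ and $s\ge s_0$.

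Apply Lemma 3.1 to the hyperplanes bounding $C_\delta$. Take $k$ with $x^k\in E\cap C_\delta$ and $s_k\ge s_0$. Let $\bar x$ minimize $q$ on the compact set $\Omega\cap C_\delta\cap\{s=s_k\}$. Then $\bar x\in E$, so $\bar x$ is interior to both $P$ and $C_\delta$. Hence it is a local minimizer of $q$ on $\{g=0,\ s=s_k\}$. The Fritz John conditions make the two projected gradients dependent at $\bar x$, a contradiction. ∎

By Lemma 3.2, we can choose coordinates $y=(\rho,z)\in\mathbb R\times\mathbb R^{n-2}$ on $d^\perp$ so that $Ad$ and $Bd$ lie on the $\rho$-axis. The functions $d^T(Ax+a)$ and $d^T(Bx+b)$ are then affine functions of $\rho$ alone, which we call $\alpha(\rho)$ and $\eta(\rho)$. For every $t\in\mathbb R$,

$$
q(x+td)=q(x)+2t\alpha(\rho),\qquad g(x+td)=g(x)+2t\eta(\rho).\tag{3.1}
$$

From now on, fix $\nu$ and $E$ from Lemma 3.1 for the hyperplanes $s=0$, all $z_i=0$, and $\eta=0$ if $\eta$ is nonconstant. After dropping finitely many terms, $x^k\in E$ and $s_k>0$ for all $k$. Let $(\rho_k,z^k)$ be the $y$-coordinates of $x^k$.

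**LEMMA 3.3.** *The function $\eta$ is not identically zero. Consequently, $\eta(\rho_k)\neq0$ for all $k$.*

*Proof.* Suppose that $\eta\equiv0$. Then $g=0$ on the line $x^k+\mathbb Rd$. If $\alpha(\rho_k)<0$, the ray $x^k+\tau d$ is feasible and $q\to-\infty$ along it, contrary to (H3). If $\alpha(\rho_k)\ge0$, the ray $x^k-\tau d$ lies in $E$ by Lemma 3.1. But this ray meets $s=0$. ∎

When $\eta(\rho)\ne0$, the line $y+\mathbb Rd$ meets the quadric $g=0$ in exactly one point. By (3.1), this point and its objective value are

$$
X(\rho,z):=y-\frac{g(y)}{2\eta(\rho)}\,d,\qquad
F(\rho,z):=q(X(\rho,z))=q(y)-\frac{\alpha(\rho)}{\eta(\rho)}\,g(y).\tag{3.2}
$$

In particular, $x^k=X(\rho_k,z^k)$. For fixed $\rho$, the function $F(\rho,\cdot)$ is quadratic, and $X(\rho,\cdot)$ maps rays to parabolic paths. Put $\theta(\rho):=\inf_zF(\rho,z)$.

**LEMMA 3.4.** *For every $k$, the Hessian of $F(\rho_k,\cdot)$ is positive definite, and*

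$$
F(\rho_k,z)<\nu\ \Longrightarrow\ X(\rho_k,z)\in\Omega.\tag{3.3}
$$

*Moreover, $\theta(\rho_k)\to v$.*

*Proof.* Suppose that $F(\rho_k,\cdot)$ has nonpositive second derivative in some direction $e\ne0$. Choose the sign of $e$ so that the first derivative at $z^k$ is also nonpositive.

**Case 1.** One of the two derivatives is negative. Then $F(\rho_k,z^k+\tau e)$ decreases to $-\infty$ for $\tau\ge0$. By Lemma 3.1, the parabolic path $X(\rho_k,z^k+\tau e)$ lies in $E$. This contradicts (H3).

**Case 2.** Both derivatives vanish. Then $X(\rho_k,z^k+\tau e)\in E$ for all real $\tau$, again by Lemma 3.1. This curve meets a hyperplane $z_i=0$, a contradiction.

Thus the Hessian is positive definite, a statement that is vacuous if $n=2$. The set $\{z\mid F(\rho_k,z)<\nu\}$ is convex and contains $z^k$, so Lemma 3.1 gives (3.3). Applying (3.3) to the minimizer of $F(\rho_k,\cdot)$ gives $v\le\theta(\rho_k)\le q(x^k)$. ∎

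**LEMMA 3.5.** *Hypotheses (H1), (H2) and (H3) cannot all hold.*

*Proof.* Assume that they hold. If $\rho_k$ has a constant subsequence, Lemma 3.4 shows that $v$ is attained, contrary to (H3). So we may assume that $\rho_k$ is strictly monotone, with limit $\rho_\infty\in[-\infty,\infty]$. We first record the following consequence of (H3):

$$
\text{no affine map }z(\rho)\text{ satisfies }\limsup_{k\to\infty}F(\rho_k,z(\rho_k))\le v.\tag{3.4}
$$

Indeed, suppose that $z(\rho)$ is such a map. By (3.3), the curve $X(\rho,z(\rho))$ is feasible at $\rho_k$ for large $k$. Its coordinates are rational in $\rho$, and a rational function has constant sign on a small one-sided neighborhood of any point. Hence the curve is feasible for all $\rho$ close to $\rho_\infty$ on the side of the $\rho_k$, and $q$ tends to $v$ along it. By (3.2), it has the form

$$
x_0+\rho u+\rho^2w\qquad\text{or}\qquad x_0+(\rho-\rho_0)u+(\rho-\rho_0)^{-1}w,
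$$

according as $\eta$ is constant or has a zero $\rho_0$. If $\rho_\infty$ is infinite or equals $\rho_0$, this is a minimizing conic path with $\tau$ equal to $|\rho|$, $|\rho-\rho_0|$ or $|\rho-\rho_0|^{-1}$. Otherwise the curve converges to a point that attains $v$. This proves (3.4).

Next, parametrize the side of $\rho_\infty$ containing the $\rho_k$ by $\mu\downarrow0$. With a fixed sign, set

$$
\rho=\rho_\infty\pm\mu,\ \ M=1\quad\text{if }\rho_\infty\text{ is finite},\qquad\quad
\rho=\pm1/\mu,\ \ M=1/\mu\quad\text{otherwise},
$$

and write $z=M\zeta$. In both cases $\rho/M$, $1/M$, $\alpha/M$ and $\eta/M$ are affine in $\mu$. Therefore $q(y)/M^2$ and $g(y)/M^2$ are quadratic polynomials in $(\mu,\zeta)$. Also, $z$ is affine in $\rho$ whenever $\zeta$ is affine in $\mu$. For small $\mu>0$, the sign of $\eta$ is constant, and (3.2) becomes

$$
F=\omega(\mu)\Psi(\mu,\zeta),\qquad \omega:=\frac{M^3}{|\eta|},\qquad
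\Psi:=\zeta^T(H_0+\mu H_1)\zeta+2p(\mu)^T\zeta+r(\mu),
$$

where $H_0,H_1$ are constant symmetric matrices and $p,r$ are polynomial in $\mu$. We always have $\omega=O(\mu^{-3})$. Moreover, $\omega\to\infty$ unless $\rho_\infty$ is finite and $\eta(\rho_\infty)\ne0$.

By Lemma 3.4, $H_0+\mu H_1\succ0$ along a sequence $\mu\downarrow0$. After a linear change of $\zeta$, we may therefore assume that $H_0+\mu H_1=\operatorname{diag}(h_i+\mu h_i')$. For each $i$, either $h_i>0$ or $h_i=0<h_i'$.

**Case 1.** $p_i(0)=0$ whenever $h_i=0$.

The minimizer of $\Psi(\mu,\cdot)$ has entries $-p_i(\mu)/(h_i+\mu h_i')$, which are analytic at $\mu=0$. Let $\tilde\zeta(\mu)$ be its first-order Taylor polynomial. The approximation error is $O(\mu^2)$, so

$$
F(\rho,M\tilde\zeta)-\theta(\rho)=\omega(\mu)\,O(\mu^4)=O(\mu).
$$

Since $\theta(\rho_k)\to v$, this contradicts (3.4).

**Case 2.** $h_i=0$ and $p_i(0)\ne0$ for some $i$.

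Let $e$ be the $i$th coordinate vector, with its sign chosen so that $\Psi(0,\tau e)\to-\infty$ as $\tau\to\infty$.

**Subcase 2.1.** $\omega\to\infty$. Fix $\tau$ with $\Psi(0,\tau e)<0$. Then $F(\rho,M\tau e)\to-\infty$ as $\mu\downarrow0$, contrary to (3.4).

**Subcase 2.2.** $\rho_\infty$ is finite and $\eta(\rho_\infty)\ne0$. Here $X$ and $F$ are continuous at $\rho=\rho_\infty$, and $F(\rho_\infty,\tau e)\to-\infty$ as $\tau\to\infty$. For each large $\tau$, we have $F(\rho_k,\tau e)<\nu$ for all large $k$. By (3.3) and the closedness of $\Omega$, $X(\rho_\infty,\tau e)\in\Omega$. This is a minimizing parabolic path, contrary to (H3). ∎

We can now prove the main result.

**THEOREM 3.6.** *Every feasible problem (1.2) has a minimizing conic path.*

*Proof.* We use induction on $n$. If $n\le1$, then $\Omega$ is finite or equals $P$, and Theorem 2.2 gives the result. Let $n\ge2$. We may assume that $v$ is not attained. Take $x^k,d$ from Lemma 2.3.

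**Case 1.** $d^TAd=0$.

If (H2) fails for some hyperplane, apply the induction hypothesis to the restriction of the problem to that hyperplane. Otherwise (H1) and (H2) hold, so (H3) fails by Lemma 3.5.

**Case 2.** $d^TAd<0$.

For small $\delta$, $q(x)\to-\infty$ whenever $x\in C_\delta$ and $s\to\infty$. Consider minimizing $-s$ over $\Omega\cap C_\delta$. This is a problem of the form (1.2) with value $-\infty$, and a tail of $x^k$ is a minimizing sequence for it. Its objective has zero Hessian, so Case 1 gives it a minimizing conic path. Along this path $q\to-\infty$. ∎

**COROLLARY 3.7.** *Let $\hat P\subseteq\mathbb R^{n+1}$ be a polyhedron. If the problem $\inf\{q(x)\mid(x,g(x))\in\hat P\}$ is feasible, it has a minimizing conic path. In particular, this holds for (1.1), and for any finite system of quadratic constraints whose Hessians are multiples of one matrix.*

*Proof.* Apply Theorem 3.6 in the variables $(x,\sigma)\in\hat P$ with the constraint $g(x)-\sigma=0$. Then discard the coordinate $\sigma$ of the path. ∎

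## 4. Sharp rates for a single quadratic constraint

### 4.1. The three alternatives

**THEOREM 4.1.** *For every feasible problem (1.1), exactly one of the following holds.*

*(i) The infimum is attained.*

*(ii) $v=-\infty$, and there is a minimizing parabolic path, possibly a ray. In this case $\psi(R)\le-c\sqrt R$ for some $c>0$ and all large $R$.*

*(iii) $v$ is finite and not attained, and there is a minimizing hyperbolic path. In this case $\psi(R)-v=O(R^{-1})$.*

*Proof.* Take a minimizing conic path from Corollary 3.7. Along it, $q$ is a polynomial in $\tau$ and $\tau^{-1}$.

Suppose that $v$ is finite and not attained. The path cannot be parabolic, because a polynomial in $\tau$ with a finite limit is constant. So it is hyperbolic, with $\|x(\tau)\|=O(\tau)$ and $q(x(\tau))=v+O(\tau^{-1})$. This gives (iii).

Now let $v=-\infty$. Then $q(x(\tau))\le-c'\tau$ for some $c'>0$ and all large $\tau$, while $\|x(\tau)\|=O(\tau^2)$. This gives the rate in (ii). It remains to replace a hyperbolic path by a ray.

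Consider the rays $x_0+\epsilon w+\tau u$ for small $\epsilon\ge0$. Each eventually lies in $P$: we have $c_i^Tu\le0$, and if $c_i^Tu=0$, then $c_i^T(x_0+\epsilon w)\le\gamma_i$. Also, either $u^TAu<0$, or $u^TAu=0$ and $u^T(Ax_0+a)<0$. Hence $q\to-\infty$ along each of these rays. Finally, for large $\tau$,

$$
0\ge g(x(\tau))=\tau^2u^TBu+2\tau u^T(Bx_0+b)+\big(g(x_0)+2u^TBw\big)+O(\tau^{-1}).\tag{4.1}
$$

If the first two coefficients do not both vanish, the ray with $\epsilon=0$ is eventually feasible. If both vanish, then $g(x_0)+2u^TBw\le0$ and

$$
g(x_0+\epsilon w+\tau u)=g(x_0+\epsilon w)+2\tau\epsilon\,u^TBw.
$$

Take $\epsilon=0$ if $u^TBw\ge0$, and a small $\epsilon>0$ otherwise. ∎

Without linear constraints, the rate in (iii) improves.

**PROPOSITION 4.2.** *If $m=0$ and $v$ is finite in (1.1), then $\psi(R)-v=O(R^{-2})$.*

*Proof.* We may assume that $v$ is not attained. Then $g$ is negative somewhere, since otherwise the feasible set is an affine subspace and Theorem 2.2 applies. By the S-lemma [9], there is $\lambda\ge0$ such that $L:=q+\lambda g-v\ge0$ on $\mathbb R^n$. Thus $L$ is a sum of squares of affine functions.

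Along a minimizing hyperbolic path, $0\le L\le q-v\to0$. So each of these affine functions vanishes at $x_0$ and is invariant under translation along $u$. Therefore

$$
L(x_0)=0,\qquad L(x(\tau)+tu)=L(x(\tau))=O(\tau^{-2})\quad\text{for all }t.
$$

If $\lambda=0$, the proof is complete.

If $\lambda>0$, then $g(x(\tau))\to0$, so all three displayed coefficients in (4.1) vanish. We must have $u^TBw\ne0$, since otherwise $g(x_0)=0$ and $q(x_0)=v$. Hence

$$
g(x(\tau)+tu)=g(x(\tau))+2t\,u^TBw/\tau
$$

vanishes for some $t=O(1)$. At this feasible point of norm $O(\tau)$, we have $q-v=L=O(\tau^{-2})$. ∎

### 4.2. Sharpness

The following elementary examples satisfy the Slater condition and have simultaneously diagonalizable Hessians. They remain valid after adding unused variables or redundant linear constraints.

**Example 1:** Minimize $-x_1$ subject to $x_1^2\le x_2$, with or without the constraint $x_1\ge0$. Then $v=-\infty$ and $\psi(R)\ge-\sqrt R$. The objective is constant on every feasible ray. So the ray test of [10] does not extend beyond (1.3), and Theorem 4.1(ii) is sharp.

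**Example 2:** Minimize $x_1$ subject to $x_1x_2\ge1$ and $x_1+x_2\ge3$. Then $v=0$ and $\psi(R)\ge1/R$, so Theorem 4.1(iii) is sharp. Without the linear constraint there is no local minimizer. The comparison in Algorithm 5.2 of [10] would therefore return the value $(3-\sqrt5)/2$ found on the line $x_1+x_2=3$, which is not the infimum.

**Example 3:** Minimize $x_1^2$ subject to $x_1x_2\ge1$. Then $v=0$ and $\psi(R)\ge R^{-2}$, so Proposition 4.2 is sharp.

## 5. Two quadratic constraints

We now show that Corollary 3.7 has no dimension-free analogue when the constraint Hessians span a plane. The examples need no linear constraints.

Let $N\ge1$ and $n=N+3$. The variables are the scalars $x_{-1},x_1,\dots,x_N,y,z$, and we put $x_0:=1$. With all sums taken over $j=-1,\dots,N-1$, define

$$
\begin{aligned}
h_0&:=\textstyle\sum x_{j+1}(x_{j+1}-x_j)-z(z-y),\\
h_1&:=\textstyle\sum x_j(x_j-x_{j+1})-y(y-z),\\
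h_2&:=\textstyle\sum x_jx_{j+1}-yz,
\end{aligned}
$$

and let $S:=\{h_1\le0,\ h_2\le0\}$. The point with $y=2$, $z=1$ and all other variables zero is strictly feasible.

**LEMMA 5.1.** *(i) Every point of $S$ has $y\ne0$. With $\tau:=z/y$ and $\delta_j:=x_{j+1}-\tau x_j$, it satisfies $h_0\ge\|\delta\|^2$. If $|\tau|>1$, then also*

$$
\left|\frac{x_j}{\tau^j}-1\right|\le\frac{\|\delta\|}{|\tau|-1},\qquad j=1,\dots,N.\tag{5.1}
$$

*(ii) For every $\tau\ge1$, there is a point of $S$ with $x_j=\tau^j$ for all $j$, with $h_0=0$, and with norm $O(\tau^N)$.*

*Proof.* (i) Since $0\ge h_1+h_2=\sum x_j^2-y^2\ge1-y^2$, we have $y\neq0$. Expansion shows that, for every real $\tau$,

$$
h_0+\tau^2h_1+(\tau-1)^2h_2=\sum(x_{j+1}-\tau x_j)^2-(z-\tau y)^2.
$$

The coefficients of $h_1$ and $h_2$ are nonnegative. Taking $\tau=z/y$ gives $h_0\ge\|\delta\|^2$. The recursion $x_{j+1}=\tau x_j+\delta_j$ with $x_0=1$ gives

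$$
x_j/\tau^j=1+\sum_{i=0}^{j-1}\tau^{-i-1}\delta_i,
$$

and (5.1) follows.

(ii) Take $y=(\sum\tau^{2j})^{1/2}$ and $z=\tau y$. Then $\sum x_j^2=y^2$, $\sum x_jx_{j+1}=yz$ and $\sum x_{j+1}^2=z^2$. Hence $h_0=h_1=h_2=0$. ∎

**THEOREM 5.2.** *Let $n\ge4$, and consider the quadratic objectives $q_1:=h_0-x_1$ and $q_2:=h_0+x_{-1}^2$ on $S\subseteq\mathbb R^n$.*

*(i) The objective $q_1$ is unbounded below, and $-\psi(R)=\Theta\big(R^{1/(n-3)}\big)$.*

*(ii) The objective $q_2$ has the unattained infimum $0$, and $\psi(R)=\Theta\big(R^{-2/(n-3)}\big)$.*

*(iii) For either objective, every affine subspace containing a minimizing sequence has dimension at least $n-3$.*

*Proof.* At the points of Lemma 5.1(ii), $q_1=-\tau$ and $q_2=\tau^{-2}$. This gives the required upper bounds on $\psi$. For the lower bounds, take a point of $S$ of norm at most $R$, and define $\tau,\delta$ as in Lemma 5.1(i).

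(i) Since $x_1=\tau+\delta_0$,

$$
q_1\ge\|\delta\|^2-\delta_0-\tau\ge-\tau-\tfrac14.
$$

Suppose that $q_1\le-10$. Then $\tau\ge9$ and $\|\delta\|^2-\|\delta\|\le\tau$, so $\|\delta\|\le1+\sqrt\tau$. The right-hand side of (5.1) is thus at most $1/(\sqrt\tau-1)\le1/2$. Hence $R\ge x_N\ge\tau^N/2$, and

$$
q_1\ge-(2R)^{1/N}-\tfrac14.
$$

(ii) We have

$$
q_2\ge\|\delta\|^2+x_{-1}^2\ge(1-\tau x_{-1})^2+x_{-1}^2\ge\frac1{1+\tau^2}>0.
$$

Suppose that $q_2\le1/10$. Then $|\tau|\ge3$ and $\|\delta\|\le1$. By (5.1), $R\ge|x_N|\ge|\tau|^N/2$, and so

$$
q_2\ge\frac1{1+(2R)^{2/N}}.
$$

(iii) These estimates show that, along any minimizing sequence, $|\tau|\to\infty$ and $x_j/\tau^j\to1$ for $j=0,\dots,N$. No nontrivial relation $\sum_{j=0}^N\kappa_jx_j=0$ can hold along the sequence, because its highest nonzero term dominates the others. Thus an affine subspace containing the sequence projects onto the whole space of $(x_1,\dots,x_N)$. Its dimension is at least $N=n-3$. ∎

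## 6. Conclusions

The regularity condition of [10] guarantees that an infimum is attained or is approached along a ray. With a single quadratic constraint, removing that condition adds exactly two further possibilities, parabolas and hyperbolas, whatever the number of variables and linear constraints. With a second quadratic constraint, minimizing sequences can require all but three dimensions, and the exponents can be of order $1/n$.

Two questions remain open here. We have not determined whether $1/n$ is the smallest possible order of the exponents for two quadratic constraints. It would also be useful to compute the conic in Theorem 4.1 from a few generalized eigenvalue problems when $m=1$, which would extend Algorithm 5.2 of [10] to arbitrary pencils.
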